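\documentclass[a4paper,10pt]{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\tilde{\mathcal{F}}}
\DeclareMathOperator{\conv}{conv}

\title{An elementary existence proof for space-time relaxed\\ $L^1$ optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that Kampschulte's full space-time relaxation of an $L^1$ optimal control problem has a minimizer. Each curve is parametrized by the energy spent along it. Only these curves are passed to the limit, and a control is then read off from the limit curve. No compactness theorem for Young measures and no lower semicontinuity theorem is needed. The minimizer is an average of $n+2$ Dirac masses, where $n$ is the dimension of the state. We also spell out the assumptions that the original proof uses implicitly and show that the statement is false without them.
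\end{abstract}

\section{Introduction}

We are concerned with problems of the form
\begin{align*}
 \text{Minimize } & \int_0^T f(t,y(t),u(t))\,dt + g(y(T))\\
 \text{subject to } & \dot y(t) = A(t,y(t),u(t)), \quad y(0)=y_0,
\end{align*}
in which the energy controls only the $L^1$-norm of $u$. A minimizing sequence may then oscillate and concentrate. Kru\v{z}\'ik and Roub\'i\v{c}ek \cite{KR99} describe its limit by a DiPerna--Majda measure. Kampschulte \cite{Kam20} instead regards the graph of $y$ as a curve in space-time, which may have vertical parts and is driven by a Young measure on a bounded set. His main result \cite[Thm.~4.13]{Kam20} is that this \emph{fully relaxed problem} has a minimizer.

The usual proof of such a result normalizes the controls by a change of variables, extracts a limit control, and passes to the limit in the equation and in the energy. Here we never transform the controls of the minimizing sequence and never take their limit. One pointwise inequality, \eqref{eq:key} below, takes care of the equation and the running cost together. The argument builds on classical ideas of Gamkrelidze \cite{Gam78} and Filippov \cite{Fil62}, which we discuss in Section~\ref{subsec:relation}.

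\subsection{Energy as a parameter: A first example}

The idea is easiest to see in a concrete case.

\begin{example}[From {\cite[Ex.~1.1]{Kam20}}]
Let $T>1$, $y_0=0\in\R^2$ and
\[A=(|u|,u),\qquad f=\alpha(t)|u|+y_2^2,\qquad \alpha(t)=(t-1)^2+1,\qquad g=(y_1-1)^2.\]
In the relaxation, time runs at a rate $v\ge 0$ of our choice. The point $(t,y_1,y_2)$ moves with velocity $(v,|u|,u)$ at the running cost $\alpha|u|+y_2^2v$.
\end{example}

The integral of $v$ is always $T$. So we may add $2v$ to the running cost, which makes it positive for every nonzero control. If we spend this cost at a rate of at most one, the available velocities are
\[V=\{(v,|u|,u): v\geq 0,\ \alpha|u|+(2+y_2^2)v\le 1\}.\]
This set consists of two triangles, and oscillation fills in the tetrahedron that they span. A curve with velocities in this tetrahedron which reaches $t=T$ at the parameter $L$ has energy at most $L-2T+g$. The integral has disappeared from this expression, so it is easy to pass to the limit in it. What remains is to show that limit curves still have their velocities in $\conv V$, and that such curves come from controls.

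\subsection{Outline}

The first of these two facts is proved in Section~\ref{sec:curves}. Section~\ref{sec:existence} proves the second, deduces the existence theorem and its convex counterpart, and compares the argument with earlier ones. Section~\ref{sec:examples} contains counterexamples concerning the assumptions and is not needed for the proof.

\subsection{Notation}

We write $x=(t,y)\in X:=[0,T]\times\R^n$ for points in space-time, where $T>0$, and set $g(x):=g(y)$. Controls are written as $w=(v,u)\in W:=[0,\infty)\times\R^k$, and
\[K:=\{(v,u)\in W: v\le 1,\ |u|\le 1\}.\]
A \emph{Young measure} is a family $(\mu_s)_{s\in[0,S]}$ of Borel probability measures on $K$ such that $s\mapsto\mu_s(E)$ is measurable for every Borel set $E$. \emph{Homogeneous} means positively $1$-homogeneous in $w$.

\subsection{The relaxed problem and its assumptions}

For $v>0$ put
\[\tilde A(x,w):=vA(t,y,u/v),\qquad \tilde f(x,w):=vf(t,y,u/v).\]
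For $v=0$, $u\neq0$ take the limit $v\searrow0$, and at $w=0$ take the value $0$. Both functions are homogeneous, and so is the space-time velocity
\[B(x,w):=(v,\tilde A(x,w))\in\R^{n+1}.\]

\begin{definition}[Fully relaxed problem, {\cite[Def.~4.10]{Kam20}}]
A triple $(S,x,\mu)$, consisting of a number $S>0$, a Lipschitz curve $x:[0,S]\to X$ and a Young measure $\mu$, is \emph{admissible} if $x(0)=(0,y_0)$, $x(S)\in\{T\}\times\R^n$ and
\[x'(s)=\int_K B(x(s),w)\,d\mu_s(w)\quad\text{for almost all }s.\]
The problem is to minimize, among all admissible triples,
\[\F(S,x,\mu):=\int_0^S\!\int_K\tilde f(x(s),w)\,d\mu_s(w)\,ds+g(x(S)).\]
\end{definition}

\begin{definition}[Standing assumptions]\label{def:assumptions}
We allow $f$, $\tilde f$ and $g$ to take the value $+\infty$ and assume the following, with constants $c,C>0$.
\begin{enumerate}
\item The limits defining $\tilde A$ and $\tilde f$ exist. On $X\times W$, the function $\tilde A$ is continuous and $\tilde f$ is lower semicontinuous.
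\item $|A(t,y,u)|\le C(|u|+1)$.
\item $f(t,y,u)\ge c(|u|-1)$, and $g$ is lower semicontinuous and bounded from below.
\end{enumerate}
\end{definition}

\begin{remark}[On the original assumptions]\label{rem:assumptions}
In \cite[Def.~1.2]{Kam20} the lower bound is printed for $|f|$, and continuity is only mentioned for $A$ and $f$ in $t$ and $y$. The proof given there uses more. It applies the lower bound to $f$ itself (Prop.~3.5). It also uses that $\tilde A$ and $\tilde f$ are continuous in $w$, and continuous in $x$ uniformly for $w\in K$ (Lemma~4.3, Prop.~4.12, Thm.~4.13), which makes them jointly continuous. Section~\ref{sec:examples} shows that the printed statement fails if the sign of the bound, the continuity of $\tilde A$ or the lower semicontinuity of $\tilde f$ is omitted.

Our assumptions are thus weaker than those used in \cite{Kam20}. In particular we need no Lipschitz condition on $A$ and no continuity of $f$ or $g$.
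\end{remark}

\section{Curves parametrized by energy}\label{sec:curves}

As in the example, we first make the running cost positive. The function
\[h(x,w):=\tfrac1c\tilde f(x,w)+2v\]
is homogeneous and lower semicontinuous, with $h(x,0)=0$. Conditions 2 and 3 give $|\tilde A|\le C(v+|u|)$ and $\tilde f\ge c(|u|-v)$. With $M:=1+C$ we therefore have
\begin{equation}\label{eq:bounds}
 v+|u|\le h(x,w),\qquad |B(x,w)|\le Mh(x,w).
\end{equation}
In particular $h(x,w)\le1$ implies $w\in K$. Hence the set
\[V(x):=\{B(x,w): w\in W,\ h(x,w)\le1\}\]
is compact. It contains $0$, and its convex hull is compact as well.

\begin{definition}[Energy clock]
The \emph{clock} of an admissible triple is the nondecreasing function
\[\ell(s):=\int_0^s\!\int_K h(x(r),w)\,d\mu_r(w)\,dr.\]
\end{definition}

Since $\int_0^S\int_K v\,d\mu_s\,ds=T$, we have $\ell(S)\ge T$ and
\begin{equation}\label{eq:energy}
 \F(S,x,\mu)=c\,\ell(S)-2cT+g(x(S)).
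\end{equation}

\begin{lemma}[Limit curves]\label{lem:limit}
Let $(S_j,x_j,\mu^j)$ be admissible triples with finite clocks $\ell_j$, and suppose $L_j:=\ell_j(S_j)\to L<\infty$. Then there is a Lipschitz curve $z:[0,L]\to X$ such that $z(0)=(0,y_0)$, $x_j(S_j)\to z(L)$ along a subsequence, and
\[z'(\sigma)\in\conv V(z(\sigma))\quad\text{for almost all }\sigma.\]
\end{lemma}

\begin{proof}
The clock $\ell_j$ is continuous and maps $[0,S_j]$ onto $[0,L_j]$. By \eqref{eq:bounds},
\[|x_j(s)-x_j(r)|\le M|\ell_j(s)-\ell_j(r)|.\]
So $z_j(\ell_j(s)):=x_j(s)$ defines an $M$-Lipschitz curve $z_j$ on $[0,L_j]$, which we continue as a constant beyond $L_j$. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly to a Lipschitz curve $z$. It satisfies $z(0)=(0,y_0)$ and $z(L)=\lim z_j(L_j)=\lim x_j(S_j)$.

Let $z$ be differentiable at $\sigma\in(0,L)$ and suppose that $z'(\sigma)\notin\conv V(z(\sigma))$. Then there are $p\in\R^{n+1}$ and $a\in\R$ with
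\begin{equation}\label{eq:separation}
 p\cdot q<a<p\cdot z'(\sigma)\quad\text{for all }q\in V(z(\sigma)).
\end{equation}
Taking $q=0$ shows $a>0$. We claim that $z(\sigma)$ has a neighbourhood $U$ in $X$ such that
\begin{equation}\label{eq:key}
 p\cdot B(\xi,w)\le a\,h(\xi,w)\quad\text{for all }\xi\in U,\ w\in W.
\end{equation}
Otherwise the inequality fails at points $(\xi_m,w_m)$ with $\xi_m\to z(\sigma)$. At these points $h$ is finite and, by \eqref{eq:bounds}, nonzero. By homogeneity we may assume $h(\xi_m,w_m)=1$, so that $w_m\in K$. A cluster point $w$ of $(w_m)$ then satisfies $h(z(\sigma),w)\le1$ and $p\cdot B(z(\sigma),w)\ge a$, contrary to \eqref{eq:separation}.

For small $\delta>0$ and large $j$ we have $\sigma+\delta<L_j$ and $z_j([\sigma,\sigma+\delta])\subset U$. Choose $s_0<s_1$ with $\ell_j(s_0)=\sigma$ and $\ell_j(s_1)=\sigma+\delta$. Then $x_j([s_0,s_1])\subset U$, and integrating \eqref{eq:key} gives
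\[p\cdot\big(z_j(\sigma+\delta)-z_j(\sigma)\big)=\int_{s_0}^{s_1}\!\int_K p\cdot B(x_j(s),w)\,d\mu^j_s(w)\,ds\le a\big(\ell_j(s_1)-\ell_j(s_0)\big)=a\delta.\]
Let $j\to\infty$, divide by $\delta$ and let $\delta\to0$. This yields $p\cdot z'(\sigma)\le a$, which contradicts \eqref{eq:separation}.
\end{proof}

\section{Existence: The nonconvex and the convex case}\label{sec:existence}

\subsection{Minimizers of the fully relaxed problem}

Next we find controls for the limit curve. From now on $N:=n+2$.

\begin{lemma}[Controls for a given curve]\label{lem:controls}
Let $z:[0,L]\to X$ be Lipschitz with $z'\in\conv V(z)$ almost everywhere. Then there are measurable functions $\omega_1,\dots,\omega_N:[0,L]\to K$ such that almost everywhere
\begin{equation}\label{eq:sum}
 z'=\sum_{i=1}^N B(z,\omega_i),\qquad \sum_{i=1}^N h(z,\omega_i)\le1.
\end{equation}
\end{lemma}

\begin{proof}
By Carath\'eodory's theorem in $\R^{n+1}$, for almost every $\sigma$ the vector $z'(\sigma)$ is a convex combination $\sum_{i=1}^N\lambda_iB(z(\sigma),w_i)$ with $h(z(\sigma),w_i)\le1$. By homogeneity, the points $\lambda_iw_i\in K$ solve \eqref{eq:sum} at $\sigma$.

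To make the choice measurable, we take the first solution along a space-filling curve. The set $K^N$ is homeomorphic to a cube, so there is a continuous surjection $(\gamma_1,\dots,\gamma_N):[0,1]\to K^N$. The set
\[Z:=\Big\{(\sigma,q,\tau)\in[0,L]\times\R^{n+1}\times[0,1]:\ q=\sum_iB(z(\sigma),\gamma_i(\tau)),\ \sum_ih(z(\sigma),\gamma_i(\tau))\le1\Big\}\]
is compact. For $(\sigma,q)$ in its projection, let $\theta(\sigma,q)$ be the least $\tau$ with $(\sigma,q,\tau)\in Z$. Each set $\{\theta\le b\}$ is the projection of the compact set $Z\cap\{\tau\le b\}$, so $\theta$ is Borel. Thus $\omega_i(\sigma):=\gamma_i(\theta(\sigma,z'(\sigma)))$ is defined almost everywhere, is measurable and satisfies \eqref{eq:sum}.
\end{proof}

\begin{theorem}[Existence of minimizers]\label{thm:main}
Under the assumptions of Definition~\ref{def:assumptions}, the fully relaxed problem has a minimizer $(S,x,\mu)$. It can be chosen such that
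\[\mu_s=\frac1N\sum_{i=1}^N\delta_{w_i(s)}\]
with measurable functions $w_1,\dots,w_N:[0,S]\to K$.
\end{theorem}

\begin{proof}
The equation $\dot y=A(t,y,0)$ has a bounded continuous right hand side. So by Peano's theorem there is an admissible triple with $S=T$ and $\mu_s=\delta_{(1,0)}$. If $\inf\F=+\infty$, this triple is a minimizer.

Otherwise take a minimizing sequence $(S_j,x_j,\mu^j)$ of finite energy. As $g$ is bounded from below, \eqref{eq:energy} shows that the numbers $L_j=\ell_j(S_j)$ are bounded. We may assume $L_j\to L\geq T$. Take the subsequence and the curve $z$ from Lemma~\ref{lem:limit} and the functions $\omega_i$ from Lemma~\ref{lem:controls}, and set
\[S:=NL,\qquad x(s):=z(s/N),\qquad \mu_s:=\frac1N\sum_{i=1}^N\delta_{\omega_i(s/N)}.\]
The curve $x$ starts at $(0,y_0)$ and ends at $\lim x_j(S_j)\in\{T\}\times\R^n$. By \eqref{eq:sum}, the triple is admissible and its clock satisfies $\ell(S)\le S/N=L$. Now \eqref{eq:energy} gives
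\[\F(S,x,\mu)\le cL-2cT+g(z(L))\le\liminf_{j\to\infty}\big(cL_j-2cT+g(x_j(S_j))\big)=\inf\F.\qedhere\]
\end{proof}

\begin{remark}[On generating sequences]
In \cite{Kam20}, Young measures are introduced as limits of bounded sequences of controls. Our minimizer is such a limit, so the theorem also holds with that convention. Let $\chi_i^m$ be the indicator function of $\{s:\lfloor ms\rfloor\equiv i \bmod N\}$ and put $w^m:=\sum_i\chi^m_iw_i$. We have $\int\chi_i^m\psi\,ds\to\frac1N\int\psi\,ds$ for step functions $\psi$, and by density for all $\psi\in L^1([0,S])$. Hence for all such $\psi$ and all $\varphi\in C(K)$,
\[\int_0^S\psi\,\varphi(w^m)\,ds=\sum_{i=1}^N\int_0^S\chi_i^m\,\psi\,\varphi(w_i)\,ds\to\int_0^S\psi\int_K\varphi\,d\mu_s\,ds.\]
\end{remark}

\subsection{The convex case}

The \emph{space-time relaxed problem} of \cite{Kam20} uses bounded measurable controls $w:[0,S]\to W$ in place of Young measures. After a linear rescaling of $s$ these take values in $K$. So it is the fully relaxed problem restricted to $\mu_s=\delta_{w(s)}$, and we recover \cite[Thm.~3.8]{Kam20} by averaging.\footnote{The statement there does not ask for $A$ to be affine in $u$. Its proof relies on weak-$\star$ continuity of the solution map, which is shown in \cite[Prop.~2.12]{Kam20} for linear $A$. For general $A$ the statement is false, see Example~\ref{ex:convex}.}

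\begin{corollary}[Ordinary controls in the convex case]
Assume in addition that $f$ is convex in $u$ and $A$ is affine in $u$. Then the space-time relaxed problem has a minimizer.
\end{corollary}

\begin{proof}
The map $B(x,\cdot)$ is linear, and $\tilde f(x,w_1+w_2)\le\tilde f(x,w_1)+\tilde f(x,w_2)$. For $v_1,v_2>0$ this inequality is the convexity of $f$ with the weights $v_i/(v_1+v_2)$. It is trivial if $w_1=0$ or $w_2=0$. In the remaining cases, replace each vanishing $v_i$ by $\varepsilon\searrow0$ and use lower semicontinuity on the left. Therefore, replacing $\mu_s$ in Theorem~\ref{thm:main} by the Dirac mass at $\frac1N\sum_iw_i(s)\in K$ preserves the equation and does not increase the energy.
\end{proof}

\subsection{Relation to earlier proofs}\label{subsec:relation}

The proof in \cite{Kam20} rests on normalization of the controls, uniform bounds for normalized solutions, compactness of Young measures and convergence of generalized curves. Its minimizing sequence consists of ordinary controls, so it also needs recovery sequences, and with them unique solvability of the equation. None of these results is used above.

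Treating time as a state goes back to Rishel \cite{Ris65} and Warga \cite{War65}. Existence theorems for such extended problems can be found in \cite{War65,Mil95,KOPS14} and, for control-affine systems with convex integrands of linear growth, in \cite{GS14}. The shortest route to Theorem~\ref{thm:main} that we know along these lines first reparametrizes the controls. It then applies either the compactness of relaxed controls together with a semicontinuity theorem, or a Filippov-type existence theorem for the convexified system with the cost as a further state.

The closest relatives of our argument are the following. Gamkrelidze \cite{Gam78} takes the cost as the independent variable in order to reduce variational problems to time-optimal ones, see also \cite{GS08}. He also introduced the use of finitely many Dirac masses \cite{Gam62}. Locating the derivative of a limit curve by difference quotients, and selecting a control afterwards, is Filippov's method \cite{Fil62}. Selection by a least preimage is a device of McShane and Warfield \cite{MW67}.

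We claim none of these ideas. The saving comes from the way they are combined. Because \eqref{eq:key} is homogeneous, it can be integrated along the minimizing sequence in its given parametrization. So the clock, which may be constant on intervals, is never inverted, and no control has to be rescaled. Because the right hand side of \eqref{eq:key} is the running cost, the same line replaces the semicontinuity theorem.

\section{Counterexamples under weaker assumptions}\label{sec:examples}

We close with the examples announced in Remark~\ref{rem:assumptions}. Each has $T=1$ and $y_0=0$ and satisfies conditions 1--3 of \cite[Def.~1.2]{Kam20} as printed. In the first three, $n=k=1$ and the fully relaxed problem has no minimizer.

\begin{example}[The sign of the lower bound]
For $A=0$, $g=0$ and $f=-|u|$ the energy is always finite. It is unbounded from below, since $S$ is free.
\end{example}

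\begin{example}[Lower semicontinuity of $\tilde f$]
Let $A=0$ and $g=0$, and let $f=|u|$ for $u\ne0$ and $f=1$ for $u=0$. Then $\tilde f>0$ for $w\neq0$, so every admissible triple has positive energy. The constant control $(1,\varepsilon)$ has energy $\varepsilon$.
\end{example}

\begin{example}[Continuity of $\tilde A$]
Let
\[f=|u|,\qquad g=2|y-1|,\qquad A=(1-t)\frac{tu^2}{1+t|u|}.\]
At $v=0$ we have $\tilde A=(1-t)|u|$ for $t>0$, but $\tilde A=0$ for $t=0$. Everywhere $0\le\tilde A\le|u|$, and the second inequality is strict for $u\ne0$. Put $I:=\int_0^S\int_K|u|\,d\mu_s\,ds$. If $I=0$, the energy is $2$. If $I>0$, then $y(S)<I$ and the energy is strictly greater than $y(S)+2|y(S)-1|\ge1$. A single vertical segment from $y=0$ to $y=1$ at time $\varepsilon$ has energy $1/(1-\varepsilon)$. So the infimum is $1$ and is not attained.
\end{example}

\begin{example}[Convex $f$ with nonlinear $A$]\label{ex:convex}
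Let $n=2$, $k=1$ and
\[A=(u,|u|),\qquad f=|u|+|y_1|+|y_2-t|,\qquad g=2|y_2-1|.\]
Definition~\ref{def:assumptions} holds, and $f$ is convex in $u$ with its minimum at $0$. An ordinary control $(v,u)$ has energy
\[y_2(S)+2|y_2(S)-1|+\int_0^S v\,(|y_1|+|y_2-t|)\,ds\ge1.\]
The value $1$ is approached by taking $v=1$ and letting $u$ alternate rapidly between $\pm1$. Equality would force $y_1=y_2-t=0$ almost everywhere on $\{v>0\}$, a set of positive measure. The derivative of a Lipschitz function vanishes almost everywhere on its zero set, so we would get $u=0$ and $|u|=v$ almost everywhere on $\{v>0\}$. Hence the space-time relaxed problem has no minimizer.
\end{example}

\end{document}
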